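# Learned Factor Method for Non-Convex Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce LAtent Factor Tracking for Compositional optimization (LAFT-Compositional), an algorithm for minimizing a composition of two averages of smooth functions. The known $O(\varepsilon^{-3})$ complexity bounds, including that of STORM-Compositional, grow with the full standard deviation of the components. Under the same assumptions and with the same oracle, we show that it suffices to pay for the deviation $\sigma_r$ that remains after removing $r$ latent factors, although the algorithm is never given these factors. For every $r\ge1$ the complexity is

$$O(\sigma_r\varepsilon^{-3})+\widetilde O\big(\sqrt r\,\varepsilon^{-2}+r\min\{n+m,\ (d+l)\varepsilon^{-2}\}\big),$$

where $n,m$ count the components and $d,l$ are the dimensions. This gives $\widetilde O(\varepsilon^{-2})$ for components of bounded rank, $\widetilde O(\varepsilon^{-8/3})$ for components bounded in a Sobolev space of sufficient order, and an exponent below $3$ whenever $\sigma_r$ decays polynomially. A lower bound for randomized algorithms shows that the first two terms are optimal up to logarithms, and that the third is as well when $n+m\le\varepsilon^{-2}$.

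## 1 Introduction

This paper concerns the compositional problem

$$\min_{x\in X}\ \Phi(x)=f(g(x)),\qquad f(y)=\frac1n\sum_{i=1}^nf_i(y),\qquad g(x)=\frac1m\sum_{j=1}^mg_j(x),\tag{1.1}$$

with smooth, possibly non-convex components $f_i:\mathbb R^l\to\mathbb R$ and $g_j:\mathbb R^d\to\mathbb R^l$. The main case is $X=\mathbb R^d$. Since

$$\nabla\Phi(x)=(\partial g(x))^T\nabla f(g(x)),\tag{1.2}$$

a stochastic method has to follow three averages at once: $g$, $\partial g$ and $\nabla f$.

SCGD [1] did this with moving averages. Recursive variance reduction lowered the Incremental First-order Oracle (IFO) complexity to $O(\varepsilon^{-3})$ in SARAH-Compositional [2] and Nested-SPIDER [3]. The latter also attains $O(n+m+\sqrt{n+m}\,\varepsilon^{-2})$. Yuan and Hu [4] reached $O(\varepsilon^{-3})$ with the single-loop STORM-Compositional algorithm, and SMVR [5] did so with constant batch sizes. To our knowledge these remain the best bounds, and their orders match the one-level lower bounds of [6, 7].

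These bounds make no use of relations among the components. Methods that exploit such relations usually receive them as input, in the form of neighbors, clusters or groups [8, 9, 10]. The closest works that learn them are [11, 12]. Jadbabaie, Makur and Shah [11] learn low-rank weights for one-level strongly convex problems, assuming smoothness in the data and well-conditioned gradient matrices. Boyaval and Lelièvre [12] build control variates offline from a training set of parameters. In a non-convex problem the relevant points are discovered only as the algorithm moves, and a new factor may appear at any time.

LAFT-Compositional learns the factors along its own path. It predicts all components from a few sampled ones and corrects the prediction without bias. It evaluates every component only at rare random times. As a result, the standard deviation in the leading term is replaced by the residual deviation $\sigma_r$, for whichever $r$ is best.

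Section 2 states the assumptions and the algorithm. Section 3 gives the upper and lower complexity bounds, and Section 4 applies them to examples. The longer proofs are in the Supplementary Materials.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A matrix $Z$ with $m$ rows $Z_j$ has row average $\operatorname{mean}(Z)$ and normalized norm $|Z|=\|Z\|_F/\sqrt m$. The letters $c,C$ denote positive absolute constants, which $\lesssim$ and $\asymp$ hide. The notation $\widetilde O$ hides logarithms.

**Statement of Contributions.** The new results are Theorems 1 and 2, and the main new device is the random rule for full passes. Several ingredients are borrowed:

- Normalized steps come from [3, 13], and nested or tree-structured increments from [14, 15].
- The prediction is the randomized Kaczmarz method with noise [16]. A related update of a gradient table appears in [17].
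- The determinant argument is standard for linear bandits [18].
- The hard instance uses the sign tables and gates of [7], and confines the noise to one stage as in [6].

The improvement depends on the problem through $\sigma_r$. The worst-case exponent remains $3$, as it must by Theorem 2. We count only oracle calls, and our method needs more memory and arithmetic than STORM-Compositional.

## 2 Assumptions and the LAFT-Compositional Algorithm

Let $X\subseteq\mathbb R^d$ and $Y\subseteq\mathbb R^l$ be closed convex sets with $x_0\in X$ and $g(X)\subseteq Y$. The conditions below are required for all $i,j$, all $x,x'\in X$ and all $y,y'\in Y$, with positive constants. For $X=\mathbb R^d$ and $Y=\mathbb R^l$ they are the assumptions of [4].

**Assumption 1 (Finite Gap).** $\Phi(x_0)-\inf_X\Phi\le\Delta$.

**Assumption 2 (Smoothness).** $\|\partial g_j(x)-\partial g_j(x')\|_F\le L_g\|x-x'\|$ and $\|\nabla f_i(y)-\nabla f_i(y')\|\le L_f\|y-y'\|$.

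**Assumption 3 (Boundedness).** $\|\partial g_j(x)\|\le M_g$ and $\|\nabla f_i(y)\|\le M_f$.

It follows that $\nabla\Phi$ is Lipschitz with constant $L_\Phi=M_fL_g+M_g^2L_f$.

**Assumption 4 (Bounded Variance).** For uniformly random indices, the variances of $\nabla f_i(y)$, $\partial g_j(x)$ (in Frobenius norm) and $g_j(x)$ are at most $H_1$, $H_2$ and $H_3$.

We put the three families on a common scale, regarding Jacobians as vectors:

$$q^f_i=M_g\nabla f_i,\qquad q^{\partial g}_j=M_f\,\partial g_j,\qquad q^g_j=3M_gL_f\,g_j .\tag{2.1}$$

For a generic family $q=(q_1,\dots,q_m)$, let $Q(z)$ be the matrix with rows $q_j(z)$, and let $\bar q(z)$ be their average.

**Definition 1 (Residual deviation).** For an integer $r\ge0$, set

$$\sigma_r(q)=\inf_V\ \sup_z\ |(I-\Pi_V)Q(z)|.$$

Here $V$ ranges over subspaces of $\mathbb R^m$ that contain the all-ones vector and have dimension at most $r+1$, and $\Pi_V$ is the orthogonal projector onto $V$. We write $\sigma_r$ for the maximum over the three families (2.1).

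Equivalently, $\sigma_r(q)$ is the best root mean square error, uniformly in $z$, of a factor model

$$q_j(z)\approx c_0(z)+\sum_{a=1}^r\psi_{ja}\,c_a(z).$$

The sequence $\sigma_r$ is nonincreasing. Assumption 4 concerns its first term and gives

$$\sigma_0^2\le H:=\max\{M_g^2H_1,\ M_f^2H_2,\ 9M_g^2L_f^2H_3\}.$$

The algorithm takes inputs $\varepsilon>0$, $r\ge0$ and $\sigma\ge0$, and sets:

- $\delta=\varepsilon/72$ and $\eta=\delta/(3L_\Phi)$;
- $T=2^J$, the least power of two with $T\ge\max\{2,\ 3L_\Phi\Delta/\delta^2\}$;
- $\kappa=10(r+1)J$;
- $\lambda=4^{k_0}$, the least power of four with $\lambda\ge\max\{256(1+\sigma^2/\delta^2),\ \kappa J\}$;
- $N=\lceil C_*(d+l)J(T+H/\delta^2)\rceil$, where $C_*\ge1$ is the absolute constant of Lemma A.4. Without Assumption 4, set $N=\infty$.

For $1\le t<T$, the *level* $k(t)$ is the largest $k$ such that $2^k$ divides $t$. Put $t^-=t-2^{k(t)}$. Exactly $T/2^{k+1}$ times have level $k$. With $\nu$ as in Step 1 below, define

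$$\lambda_k=\lambda+\frac{\nu4^k}{T},\qquad
B_k=\begin{cases}\lceil\lambda\,2^{3(k-k_0)/2}\rceil,&k<k_0,\\[2pt]
\lceil\lambda\,2^{(k-k_0)/2}+2\nu\sqrt{8^k/T}\,\rceil,&k\ge k_0.\end{cases}$$

**Algorithm 1 (Tracker).** It receives $z_0,\dots,z_{T-1}$ one at a time and returns estimates $u_t$ of $\bar q(z_t)$.

1. On receiving $z_0$, check whether $m>N$. If so, replace the family by $N$ members sampled uniformly with replacement, replace $m$ by $N$, and set $\nu=\kappa$. Otherwise set $\nu=\sqrt\kappa$. Return the exact average $u_0$ at $z_0$, and set the $m\times m$ matrix $A$ to zero.
2. On receiving $z_t$ with $t\ge1$, let $k=k(t)$ and $Z=Q(z_t)-Q(z_{t^-})$. Rows of $Z$ are evaluated only when needed. Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue above $1$. Set $\widehat Z=0$.
3. *Predict.* If $k\ge k_0$ and $\Pi\neq0$, repeat $2\kappa J$ times: draw $j$ with probability $\Pi_{jj}/\operatorname{tr}\Pi$ and set
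$$\widehat Z\leftarrow\widehat Z+\Pi e_j(Z_j-\widehat Z_j)/\Pi_{jj}.$$
Then project each row of $\widehat Z$ onto the ball of radius $2^k$.
4. *Correct.* For $b=1,\dots,B_k$:
   - Draw $j$ uniformly. Set $U_b=\operatorname{mean}(\widehat Z)+Z_j-\widehat Z_j$ and $\rho_b=\|Z_j-\widehat Z_j\|^2$.
   - If $k\ge k_0$, make a *pass* with probability $2^k\kappa\rho_b/(TB_k^2)$. A pass evaluates all of $Z$ and sets $\widehat Z=Z$. If $Z$ is *novel*, meaning $|(I-\Pi)Z|^2>2\lambda_k$, the pass also adds $ZZ^T/(m\lambda_k)$ to $A$.
5. Return $u_t=u_{t^-}+B_k^{-1}\sum_bU_b$.
6. After $21\kappa$ passes the tracker *freezes*: all later calls just return $u_t=u_{t^-}$.

**Algorithm 2 (LAFT-Compositional).** Start independent trackers for $q^g/\delta$, $q^{\partial g}/\delta$ and $q^f/\delta$. For $t=0,\dots,T-1$:

1. Give $x_t$ to the first two trackers. Undo the scaling to obtain estimates $\boldsymbol g_t$ of $g(x_t)$ and $\boldsymbol G_t$ of $\partial g(x_t)$.
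2. Give the projection $y_t$ of $\boldsymbol g_t$ onto $Y$ to the third tracker. Undo the scaling and project onto the ball of radius $M_f$ to obtain $\boldsymbol v_t$.
3. Set $\boldsymbol F_t=\boldsymbol G_t^T\boldsymbol v_t$. Let $x_{t+1}$ minimize $\langle\boldsymbol F_t,x\rangle$ over $x\in X$ with $\|x-x_t\|\le\eta$.

Output $\widehat x$ uniformly at random from $x_0,\dots,x_{T-1}$.

The tracker cannot know in advance whether its current factors explain $Z$. The pass rule avoids this question: it makes the variance of a call at most a fixed multiple of the probability of a pass, so it is enough to count passes. Passes on novel increments are few because there are few factors to learn. Passes on other increments are unlikely because the prediction is good.

## 3 Convergence Analysis of the LAFT-Compositional Algorithm

**Definition 2 ($\varepsilon$-accurate solution).** Let

$$\chi(x)=\eta^{-1}\max\{\langle\nabla\Phi(x),x-x'\rangle:\ x'\in X,\ \|x'-x\|\le\eta\}.$$

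We call $\widehat x$ $\varepsilon$-accurate if $\mathbf E\chi(\widehat x)\le\varepsilon$.

This is the usual trust-region criticality measure. For $X=\mathbb R^d$ we have $\chi=\|\nabla\Phi\|$, which gives the criterion of [4].

**Definition 3 (IFO complexity).** One IFO call returns $(f_i(y),\nabla f_i(y))$ or $(g_j(x),\partial g_j(x))$ for a chosen index and point. The IFO complexity is the number of calls.

**Lemma 3.1 (Total IFO complexity).** *A tracker for a family of size $m$ always uses $\lesssim T\sqrt\lambda+\kappa\min\{m,N\}$ calls.*

*Proof.* A row of $Z$ costs two calls. Step 1 and the passes cost $\lesssim\kappa\min\{m,N\}$. Levels below $k_0$ cost

$$\lesssim\sum_{k<k_0}T2^{-k}B_k\lesssim T+T\sqrt\lambda\sum_{k<k_0}2^{(k-k_0)/2}\lesssim T\sqrt\lambda .$$

Since $\kappa J\le\lambda$, the remaining levels cost

$$\lesssim\sum_{k_0\le k<J}T2^{-k}(\kappa J+B_k)\lesssim\sum_{k_0\le k<J}\big(T\sqrt\lambda\,2^{(k_0-k)/2}+\nu\sqrt{T2^k}\big)\lesssim T(\sqrt\lambda+\nu).$$

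Finally, either $\nu=\sqrt\kappa\le\sqrt\lambda$, or the family was subsampled and $T\nu\le\kappa N$. ∎

Call the input of a tracker *regular* if the domain has dimension at most $d+l$ and, for some $h>0$, every $q_j$ is $(1/h)$-Lipschitz and $\|z_t-z_{t^-}\|\le2^{k(t)}h$ for all $t\ge1$. Then all rows of $Z$ and $\widehat Z$ have norm at most $2^k$. Hence $\rho_b\le4\cdot4^k$. For $k\ge k_0$ we have $B_k^2\ge4\kappa8^k/T$, so the pass probability is at most $1$. Moreover,

$$\|u_t-u_{t^-}\|\le3\cdot2^{k(t)}.\tag{3.1}$$

**Proposition 3.1 (Bound for the Tracking Error).** *Suppose the input is regular and $\sigma_r(q)\le\sigma/\delta$. If $m>N$, suppose also that $\sigma_0(q)^2\le H/\delta^2$. Each point $z_t$ may depend on everything that happened before it is submitted. Then, with $\bar q$ the average of the original family,*

$$\Big(\frac1T\sum_{t=0}^{T-1}\mathbf E\|u_t-\bar q(z_t)\|^2\Big)^{1/2}\le15 .$$

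The proof is in Section B. The main result follows from it.

**Theorem 1 (IFO complexity to reach $\varepsilon$-accuracy).** *Let Assumptions 1–3 hold, and let $N$ be as above, with $N=\infty$ if Assumption 4 is dropped. For any $r\ge0$ and $\sigma\ge0$, Algorithm 2 satisfies*

$$\mathrm{IFO}\le C\Big[\frac{T\sigma}{\varepsilon}+R(r)\Big],\qquad R(r)=J\Big(\sqrt{r+1}\;T+(r+1)\min\{n+m,N\}\Big).\tag{3.2}$$

*If $\sigma\ge\sigma_r$, its output is $\varepsilon$-accurate. Here $T\asymp1+L_\Phi\Delta\varepsilon^{-2}$ and $J=\log_2T$.*

*Proof.* The bound (3.2) follows from Lemma 3.1, because $\sqrt\lambda\lesssim\sigma/\varepsilon+\sqrt{r+1}\,J$.

We next check regularity. The families $q^g/\delta$ and $q^{\partial g}/\delta$ are Lipschitz with constant at most $3L_\Phi/\delta=1/\eta$, and $\|x_{t+1}-x_t\|\le\eta$. So their inputs are regular with $h=\eta$. By (3.1),

$$\|y_t-y_{t^-}\|\le\|\boldsymbol g_t-\boldsymbol g_{t^-}\|\le2^{k(t)}\frac{\delta}{M_gL_f}.$$

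Thus the input of the third tracker is regular with $h=\delta/(M_gL_f)$.

Put $e_t=\|\boldsymbol F_t-\nabla\Phi(x_t)\|$. By (1.2) and $\|\boldsymbol v_t\|\le M_f$,

$$e_t\le M_f\|\boldsymbol G_t-\partial g(x_t)\|_F+M_g\|\boldsymbol v_t-\nabla f(y_t)\|+M_gL_f\|y_t-g(x_t)\|.$$

The two projections do not increase the errors, since their targets lie in the sets projected onto. Proposition 3.1 therefore gives

$$\frac1T\sum_t\mathbf Ee_t\le\Big(15+15+\frac{15}3\Big)\delta=35\delta .$$

Let $x'$ attain the maximum in $\chi(x_t)$. The choice of $x_{t+1}$ yields

$$\langle\nabla\Phi(x_t),x_{t+1}-x_t\rangle\le\langle\boldsymbol F_t,x'-x_t\rangle+\eta e_t\le-\eta\chi(x_t)+2\eta e_t .$$

Hence $\Phi(x_{t+1})\le\Phi(x_t)-\eta\chi(x_t)+2\eta e_t+L_\Phi\eta^2/2$. Summing over $t$ and taking expectations,

$$\mathbf E\chi(\widehat x)\le\frac{\Delta}{\eta T}+70\delta+\frac{L_\Phi\eta}2\le\delta+70\delta+\frac\delta6\le\varepsilon .\qquad∎$$

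For $r=0$ the leading term has the order $\varepsilon^{-3}$ of [4]. For any fixed $r$, the term $R(r)$ is $\widetilde O(\varepsilon^{-2})$, so the coefficient of $\varepsilon^{-3}$ involves only $\sigma_r$. A user who has a budget does not need to know the sequence $\sigma_r$.

**Proposition 3.2 (Choice of parameters).** *Given a budget $\mathcal Q\ge R(0)$, take $\sigma=\varepsilon\mathcal Q/T$ and the largest $r$ with $R(r)\le\mathcal Q$. Then Algorithm 2 uses at most $2C\mathcal Q$ calls. Its output is $\varepsilon$-accurate whenever*

$$\mathcal Q\ge\min_{r'\ge0}\{T\sigma_{r'}/\varepsilon+R(r')\}.$$

*Proof.* For the minimizing $r'$ we have $r\ge r'$, so $\sigma_r\le\sigma_{r'}\le\sigma$. Apply Theorem 1. ∎

**Corollary 3.1 (Asymptotic IFO complexity).** *Fix $d$, $l$ and the constants in Assumptions 1–4. The following bounds hold uniformly in $n$ and $m$.*

1. *If $\sigma_r=0$ for a fixed $r$, then $\mathrm{IFO}=\widetilde O(\varepsilon^{-2})$.*
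2. *If $\sigma_r=O(r^{-\theta})$ with $\theta>0$, then $\mathrm{IFO}=\widetilde O(\varepsilon^{-3+\theta/(1+\theta)})$.*

*Proof.* We have $R(r)=\widetilde O((r+1)\varepsilon^{-2})$. This proves the first claim. For the second, take $r=\lceil\varepsilon^{-1/(1+\theta)}\rceil$. ∎

The next theorem, proved in Section C, shows that each term of (3.2) is needed.

**Theorem 2 (Lower bound).** *Let $0<\varepsilon\le c$, $r\ge0$ and $\sigma\ge0$. Let $m$ be a power of two and put $\bar m=\min\{m,\varepsilon^{-2}\}$. Consider the unconstrained problems, in any dimension $d$, with $n=l=1$, $f(y)=y$ and $\sigma_r\le\sigma$ that satisfy Assumptions 1–4 with all constants equal to $1$. A randomized algorithm that is $\varepsilon$-accurate on all of them needs a budget of at least*

$$c\,\min\Big\{\sqrt{\bar m}\,\varepsilon^{-2},\ \ \sigma\varepsilon^{-3}+\sqrt{r+1}\,\varepsilon^{-2}+\frac{r\,\bar m}{\log(1/\varepsilon)}\Big\}$$

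*IFO calls.*

The first entry is the previously known upper bound [3, 13]. For $m\le\varepsilon^{-2}$, the better of that bound and Theorem 1 is therefore optimal up to a factor $\log^2(1/\varepsilon)$, for every pair $(r,\sigma)$. For larger $m$, a factor of up to $d+l$, besides logarithms, remains open in the last term.

## 4 Examples

We report no numerical experiments. The examples instantiate Corollary 3.1, and in each of them the algorithm sees only IFO replies. Except in the bounded-rank case, we do not claim that the resulting exponents are optimal.

**Portfolio management.** For uniformly bounded return vectors $b_i\in\mathbb R^d$, the mean-variance problem studied in [4] has

$$g_j(x)=(x,\langle b_j,x\rangle),\qquad f_i(y',y'')=-\langle b_i,y'\rangle+(\langle b_i,y'\rangle-y'')^2 .$$

Assumptions 1–4 hold when $X$ and $Y$ are balls. The components are polynomials of degree at most two in the returns, so $\sigma_r=0$ for $r=d(d+3)/2$. The complexity is $\widetilde O(\varepsilon^{-2})$.

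**Kernel and Sobolev classes.** Suppose $q_j(z)=c_0(z)+\Psi(z)\vartheta_j$, where the $\vartheta_j$ lie in a Hilbert space, $\frac1m\sum_j\|\vartheta_j\|^2\le D^2$, and each operator $\Psi(z)$ has Hilbert–Schmidt norm at most $1$. Let $P$ project onto the top $r$ eigenvectors of $\frac1m\sum_j\vartheta_j\otimes\vartheta_j$. The next eigenvalue is at most $D^2/(r+1)$, so

$$\sigma_r(q)^2\le\sup_z\frac1m\sum_j\|\Psi(z)(I-P)\vartheta_j\|^2\le\frac{D^2}{r+1}.$$

If all three families have this form, the complexity is $\widetilde O(\varepsilon^{-8/3})$. This covers components that are bounded in a Gaussian reproducing kernel Hilbert space, or in the Sobolev space $W^{s,2}$ with $s>1+\max\{d,l\}/2$. In these spaces values and first derivatives are uniformly bounded functionals. The domain may be unbounded.

**Compact domains.** If $X$ and $Y$ are compact, no further structure is needed. The columns of $Q(z)$ at the points of a $u$-net span a space of dimension $O(u^{-\max\{d,l\}})$, and Lipschitz continuity leaves a residual $O(u)$. Thus Corollary 3.1 applies with $\theta=1/\max\{d,l\}$.

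## Broader Impacts

The results are theoretical. They may reduce computation when evaluating a component is much more expensive than linear algebra on stored evaluations.

# Supplementary Materials

## A Auxiliary Lemmas

We work under the hypotheses of Proposition 3.1, condition on $z_0$, and rescale the argument so that $h=1$. The *ancestors* of $t$ are the nonzero terms of $t,t^-,(t^-)^-,\dots$. Their levels are the positions of the ones in the binary expansion of $t$. Hence

$$\|z_t-z_0\|\le t,\qquad\|u_t-u_0\|\le3t.\tag{A.1}$$

Let $\mathcal B$ be the part of the domain within distance $T$ of $z_0$.

To a list of at most $\kappa$ triples $(z,z',k)$ we associate the matrix $M$ formed by placing the blocks $(Q(z)-Q(z'))/\sqrt{\lambda_k}$ side by side. Let $\operatorname{dist}(M)$ be its $|\cdot|$-distance from the matrices of rank at most $r+1$. For the original family, Definition 1 gives

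$$\operatorname{dist}(M)^2\le\frac{4\kappa\sigma^2}{\delta^2\lambda}\le\frac\kappa{64}.\tag{A.2}$$

A triple is *admissible* if $z,z'\in\mathcal B$, $0\le k<J$ and $\|z-z'\|\le2^k$. A family is *compressible* if $\operatorname{dist}(M)^2\le\kappa/4$ for every list of at most $\kappa$ admissible triples. In Lemmas A.1–A.3 we condition on the family used by the tracker, original or subsampled, and assume that it is compressible.

**Lemma A.1 (Few novel increments).** *The matrix $A$ is updated fewer than $\kappa$ times, and always $\operatorname{rank}\Pi<\kappa$.*

*Proof.* After at most $\kappa$ updates, $A=MM^T/m$ for a list of admissible triples, and $\operatorname{tr}A\le\kappa T^2$. By the Eckart–Young theorem, the eigenvalues of $A$ beyond the first $r+1$ sum to at most $\kappa/4$. Apply concavity of the logarithm to the first $r+1$ eigenvalues, and $\ln(1+x)\le x$ to the others. Since $1+10J4^J\le e^{4J}$, we get

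$$\ln\det(I+A)\le(r+1)\ln(1+10J4^J)+\frac\kappa4\le0.65\,\kappa<\kappa\ln2.\tag{A.3}$$

An update adds $WW^T$ with $W=Z/\sqrt{m\lambda_k}$. Since $(I+A)^{-1}\succeq\frac12(I-\Pi)$, it multiplies the determinant by

$$\det\big(I+W^T(I+A)^{-1}W\big)\ge1+\frac{|(I-\Pi)Z|^2}{2\lambda_k}>2 .$$

So $\kappa$ updates would contradict (A.3). The rank bound follows from $2^{\operatorname{rank}\Pi}\le\det(I+A)$. ∎

**Lemma A.2 (Prediction error).** *If $k\ge k_0$ and $Z$ is not novel, then after Step 3 we have $\mathbf E|Z-\widehat Z|^2\le5\lambda_k$, conditionally on the history before the call.*

*Proof.* The case $\Pi=0$ is immediate. Otherwise let $p=\operatorname{rank}\Pi$, $W=(I-\Pi)Z$ and $E=\Pi Z-\widehat Z$. During the Kaczmarz steps the columns of $E$ stay in the range of $\Pi$.

A step with index $j$ subtracts $\Pi e_j(E_j+W_j)/\Pi_{jj}$ from $E$. As $e_j^T\Pi E=E_j$ and $\|\Pi e_j\|^2=\Pi_{jj}$, it changes $\|E\|_F^2$ by exactly

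$$\frac{\|W_j\|^2-\|E_j\|^2}{\Pi_{jj}}.$$

Rows with $\Pi_{jj}=0$ have $E_j=0$. So the expected new value of $|E|^2$ is at most $(1-1/p)|E|^2+|W|^2/p$.

Initially $|E|\le T$, and $p<\kappa$. After $2\kappa J$ steps,

$$\mathbf E|E|^2\le e^{-2J}T^2+|W|^2\le1+|W|^2 .$$

Thus $\mathbf E|Z-\widehat Z|^2=\mathbf E|E|^2+|W|^2\le1+4\lambda_k\le5\lambda_k$. Projecting the rows cannot increase the error, because $\|Z_j\|\le2^k$. ∎

Let $\xi_t=B_k^{-1}\sum_bU_b-\operatorname{mean}(Z)$ be the error of call $t$, with $\xi_t=0$ for calls made after freezing. Let $S_t$ be the sum of $\xi_s$ over the ancestors $s$ of $t$.

**Lemma A.3 (Accumulated error).** *We have $\frac1T\sum_t\mathbf E\|S_t\|^2\le16$, and the tracker freezes with probability at most $T^{-2}$.*

*Proof.* Given everything before its index is drawn, $U_b$ has mean $\operatorname{mean}(Z)$ and variance at most the conditional mean of $\rho_b$. Consequently the $\xi_t$ are martingale differences. Writing $\mathbf E_t$ and $\mathbf P_t$ for conditioning on the history before call $t$,

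$$\mathbf E_t\|\xi_t\|^2\le B_k^{-2}\sum_b\mathbf E_t\rho_b .$$

Each $s\ge1$ is an ancestor of exactly $2^{k(s)}$ times. By orthogonality,

$$\frac1T\sum_t\mathbf E\|S_t\|^2=\sum_{s\ge1}\frac{2^{k(s)}}T\,\mathbf E\|\xi_s\|^2.\tag{A.4}$$

For $k<k_0$ we have $\widehat Z=0$, so $\mathbf E\|\xi_t\|^2\le4^k/B_k\le2^{(k-k_0)/2}$. These levels contribute at most $\frac12\sum_{k<k_0}2^{(k-k_0)/2}<2$ to (A.4).

For $k\ge k_0$, a call contains at most one pass, because $\rho_b=0$ after it. Hence

$$\mathbf P_t(\text{pass})=\frac{2^k\kappa}{TB_k^2}\sum_b\mathbf E_t\rho_b\ \ge\ \kappa\,\frac{2^k}T\,\mathbf E_t\|\xi_t\|^2.\tag{A.5}$$

These levels therefore contribute at most $\mathbf E[\text{number of passes}]/\kappa$.

Whether $Z$ is novel is determined before the call. If it is not, Lemma A.2 gives $\mathbf E_t\rho_b\le5\lambda_k$ for every $b$. By (A.5), a pass then has probability at most

$$\pi_k=5\kappa\,\frac{2^k}T\,\frac{\lambda_k}{B_k}\le5\kappa\,\frac{2^k}T\Big(2^{(k_0-k)/2}+\frac12\sqrt{2^k/T}\Big).$$

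Summing over all calls,

$$\sum_{k_0\le k<J}\frac T{2^{k+1}}\,\pi_k\le\frac52\kappa\,(3.42+1.21)\le12\kappa .$$

Let $K$ count the passes on increments that are not novel. Then $\mathbf EK\le12\kappa$. By Lemma A.1 there are fewer than $\kappa$ other passes. So (A.4) is at most $2+13\le16$.

Successive conditioning also gives $\mathbf E2^K\le e^{12\kappa}$. Freezing requires $K>20\kappa$, which has probability at most $e^{12\kappa}2^{-20\kappa}\le e^{-\kappa}\le T^{-2}$. ∎

**Lemma A.4 (Subsampling).** *Let $m>N$, and let $e(z)$ be the subsample average at $z$ minus $\bar q(z)$. Then $\mathbf E\|e(z_0)\|^2\le1$. If $C_*$ is large enough, then with probability at least $1-2T^{-2}$ the subsample is compressible and*

$$\sup_{z\in\mathcal B}\|e(z)-e(z_0)\|\le3 .$$

*Proof.* The first claim follows from $N\ge H/\delta^2$. Fix a $1$-net of $\mathcal B$, contained in $\mathcal B$, with at most $(3T)^{d+l}$ points.

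*Uniform accuracy.* We use the vector Bernstein inequality [19]: an average of $N$ i.i.d. centered Euclidean vectors, with norm at most $b$ and second moment at most $v$, exceeds $1$ in norm with probability at most $2e^{-N/(2v+2b)}$.

For a net point $z$, it applies to $e(z)-e(z_0)$ with $b=2T$ and $v=4H/\delta^2$. For large $C_*$, the union bound over the net gives failure probability at most $T^{-2}$. Since $e$ is $2$-Lipschitz, the supremum bound follows.

*Compressibility.* By padding with zero blocks, it suffices to treat lists of exactly $\kappa$ admissible triples. Round all their points to the net. This changes the subsampled matrix by at most $\sqrt{4\kappa/\lambda}\le\sqrt\kappa/8$ in $|\cdot|$. There are at most $(J(3T)^{2(d+l)})^\kappa$ rounded lists.

Fix one rounded list, and let $M$ be its matrix for the original family. By (A.2), some subspace of dimension at most $r+1$ has mean squared distance at most $\kappa/64$ from the rows of $M$. Since $\nu=\kappa$, each block of a row has squared norm at most $(2^k+2)^2/\lambda_k\le9T/\kappa$. So every squared distance is at most $9T$.

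The multiplicative Chernoff bound says that an average of $N$ i.i.d. variables in $[0,b]$ with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-N\mu/(3b)}$. Hence the subsample mean of the squared distances exceeds $\kappa/32$ with probability at most $e^{-N\kappa/(1728T)}$.

For large $C_*$, the union bound over the rounded lists gives failure probability at most $T^{-2}$. Outside this event, every admissible list has a subsampled matrix with

$$\operatorname{dist}\le\sqrt{\kappa/32}+\sqrt\kappa/8\le\sqrt\kappa/2 .\qquad∎$$

## B Proof of Proposition 3.1

If there is no subsampling, put $e\equiv0$; the family is then compressible by (A.2). Let $\mathcal G$ be the event that the family used is compressible, that $\sup_{\mathcal B}\|e(z)-e(z_0)\|\le3$, and that the tracker never freezes. By Lemmas A.3 and A.4, $\mathbf P(\mathcal G^c)\le3T^{-2}$. Write

$$u_t-\bar q(z_t)=e(z_0)+D_t,\qquad D_t=(u_t-u_0)-(\bar q(z_t)-\bar q(z_0)).$$

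By (A.1), always $\|D_t\|\le4T$. On $\mathcal G$ we have $D_t=S_t+e(z_t)-e(z_0)$.

Apply Minkowski's inequality in the norm $(\frac1T\sum_t\mathbf E\|\cdot\|^2)^{1/2}$. The term $e(z_0)$ contributes at most $1$. On $\mathcal G$, the terms $S_t$ and $e(z_t)-e(z_0)$ contribute at most $4$ and $3$. The event $\mathcal G^c$ contributes at most $\sqrt{48}$. The total is below $15$. ∎

## C Proof of Theorem 2

The notation in this section is local, and $x_0=0$.

**Construction.** Take integers $K,N\le\varepsilon^{-2}$ and $D=\lceil C_0\log(1/\varepsilon)\rceil$, with $C_0$ large. For $k\le K$ and $j\le N$, draw independent uniform $s_{kj}\in\{\pm1\}^D$ and put

$$a_{kj}=\sqrt{N/D}\;s_{kj},\qquad w_k=\frac1N\sum_ja_{kj}.$$

Call the tables *good* if $\frac12\le\|w_k\|\le2$ for all $k$. Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. For $x=(x^1,\dots,x^K)\in\mathbb R^{KD}$, set $\gamma_0=1$, $\mu=1/32$ and

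$$S_k=\sqrt{1+\|x^k\|^2},\qquad\rho_k=\frac{x^k}{S_k},\qquad p_k=\Big\langle\frac{w_k}{\|w_k\|},\rho_k\Big\rangle,\qquad\gamma_k=\Gamma(p_k),$$

with $p_k=0$ if $w_k=0$. Define

$$F=\sum_{k=1}^K\big[\mu S_k-\gamma_{k-1}(2+\langle w_k,\rho_k\rangle)\big],$$

$$E_j=\sum_{k=1}^K\omega_k\langle w_k-a_{kj},\rho_k\rangle,\qquad\omega_k=\gamma_{k-1}\prod_{i=k}^K(1-\gamma_i).$$

The functions $F_j=F+E_j$ average to $F$.

**Step 1: derivative bounds for good tables.** The map $x^k\mapsto\rho_k$ and its first two derivatives are bounded independently of $D$. The Hessian of $F$ is block tridiagonal with bounded blocks. Thus

$$F(0)-\inf F\le4K,\qquad\|\nabla F\|\lesssim\sqrt K,\qquad\|\nabla^2F\|\lesssim1 .$$

We claim that $|E_j|$, $\|\nabla E_j\|$ and $\|\nabla^2E_j\|$ are all $\lesssim\sqrt N$. Let dots denote derivatives along a unit vector $v=(v^1,\dots,v^K)$. Since $\|w_k-a_{kj}\|\le3\sqrt N$, it suffices to bound $\sum_k\omega_k$, $\sum_k|\dot\omega_k|$ and $\sum_k|\ddot\omega_k|$ by constants.

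Consider independent trials $0,\dots,K$ with success probabilities $\gamma_i$. Then $\omega_k$ is the probability that the last success is trial $k-1$, so $\sum_k\omega_k\le1$. For $1\le i<i'$ put

$$P_i=\prod_{h>i}(1-\gamma_h),\qquad P_{ii'}=\prod_{h>i,\ h\ne i'}(1-\gamma_h).$$

Each $\omega_k$ is affine in each $\gamma_i$, and trial $i$ matters only if all later trials fail. Therefore

$$\sum_k\Big|\frac{\partial\omega_k}{\partial\gamma_i}\Big|\le2P_i,\qquad\sum_k\Big|\frac{\partial^2\omega_k}{\partial\gamma_i\,\partial\gamma_{i'}}\Big|\le2P_{ii'}.$$

Also $\sum_i\gamma_iP_i\le1$ and $\sum_{i<i'}\gamma_i\gamma_{i'}P_{ii'}\le1$, as these are sums of probabilities of disjoint events.

The function $\gamma_i$ is nonnegative and has a bounded Hessian in $x^i$. Hence $|\dot\gamma_i|\lesssim\sqrt{\gamma_i}\,\|v^i\|$ and $|\ddot\gamma_i|\lesssim\|v^i\|^2$. By Cauchy–Schwarz,

$$\sum_iP_i|\dot\gamma_i|\lesssim1,\qquad\sum_{i<i'}P_{ii'}|\dot\gamma_i||\dot\gamma_{i'}|\lesssim1,\qquad\sum_iP_i|\ddot\gamma_i|\lesssim1 .$$

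The chain rule now proves the claim.

**Step 2: for good tables, $p_K<\frac34$ implies $\|\nabla F\|\ge\frac1{64}$.** Let $k$ be the first index with $p_k<\frac34$, so that $\gamma_{k-1}=1$. Write $p=p_k$, $\rho=\rho_k$ and $w=w_k/\|w_k\|$. The $k$-th block of $\nabla F$ is

$$v=\mu\rho-\alpha(w-p\rho),\qquad\alpha=\frac{\|w_k\|+\Gamma'(p)(2+\langle w_{k+1},\rho_{k+1}\rangle)}{S_k}\ge\frac1{2S_k},$$

where the $\Gamma'$ term is absent for $k=K$. We have

$$\langle v,w\rangle=\mu p-\alpha(1-p^2),\qquad\langle v,\rho\rangle=\mu(1-S_k^{-2})-\alpha pS_k^{-2}.$$

There are three cases.

- If $p\le-\frac34$, then $\langle v,w\rangle\le-\frac34\mu$.
- If $|p|<\frac34$ and $\alpha\ge4\mu$, then $\langle v,w\rangle\le-\mu$.
- If $\alpha<4\mu$, then $S_k>4$ and $\langle v,\rho\rangle\ge\frac{11}{16}\mu$.

In each case $\|v\|\ge\mu/2$.

**Step 3: stages are found slowly.** Let $N'=\lceil N/256\rceil$, and consider an algorithm that makes fewer than $KN'$ calls. Treat its output as one more query, and divide the queries into consecutive phases of length $N'$.

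We simulate the oracle as follows. In phase $k$, a query $(j,x)$ reveals $a_{kj}$ and is answered with the function obtained from $F_j$ by setting $\gamma_i\equiv0$ for all $i\ge k$. At the end of the phase, all of table $k$ is revealed. In the simulated function $w_k$ cancels, and stage $k$ contributes

$$\mu S_k-\gamma_{k-1}(2+\langle a_{kj},\rho_k\rangle).$$

So the answers use only revealed rows. They agree with the true answers as long as every query in phase $k$ has $p_i<\frac12$ for all $i\ge k$.

By concentration of the norm [20, Theorem 3.1.1], a sum of $t$ independent uniform sign vectors in $\mathbb R^D$ has norm in $[\frac12\sqrt{tD},\,2\sqrt{tD}]$ with probability at least $1-2e^{-cD}$. This applies to each whole table. It also applies to the first $t$ distinct rows revealed from a table, because these rows are independent and uniform.

When a query is chosen in phase $k$, fewer than $N/256$ rows of any table $i\ge k$ are known. On the concentration events, their contribution to $\langle w_i,\rho_i\rangle$ is below $2\sqrt{1/256}=\frac18$. Given the past, the contribution of the other rows is a weighted sum of independent signs with variance at most $1/D$. By Hoeffding's inequality it reaches $\frac18$ with probability at most $e^{-D/128}$. Otherwise $\langle w_i,\rho_i\rangle<\frac14$, so $p_i<\frac12$ for good tables.

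The total failure probability is $\lesssim K^2Ne^{-cD}$, which is at most $\frac14$ for large $C_0$. Hence there are good tables on which the true output has $p_K<\frac12$ with probability at least $\frac34$.

**Step 4: scaling.** Let $N$ be a power of two and suppose

$$N\le\min\{m,\ c_1\varepsilon^{-2}\},\qquad1\le K\le\frac{c_1}{\varepsilon^2\sqrt N}.$$

Put $h=C_1\varepsilon\sqrt N$. As inner components take $m/N$ copies of each function $128\,\varepsilon h\,F_j(x/h)$.

Choose $C_1$ large and then $c_1$ small. By Step 1, the components are $1$-smooth and $1$-Lipschitz, the gap is at most $1$, and $\sigma_0\le C_2\varepsilon\sqrt N\le1$. So Assumptions 1–4 hold with constants $1$. By Steps 2 and 3, fewer than $KN'$ calls leave

$$\mathbf E\|\nabla\Phi(\widehat x)\|\ge\tfrac34\cdot2\varepsilon>\varepsilon .$$

Thus at least $KN/256$ calls are needed, provided that $\sigma_r\le\sigma$. This holds under any one of three conditions:

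1. $C_2\varepsilon\sqrt N\le\sigma$, since $\sigma_r\le\sigma_0$.
2. $N\le r+1$, since there are only $N$ distinct components.
3. $KD\le r$, since $F_j$ is affine in $(a_{1j},\dots,a_{Kj})\in\mathbb R^{KD}$, with coefficient functions that do not depend on $j$.

Take the largest $N$ allowed by condition 1 or 2, and then the largest $K$. For $\varepsilon\le c$ this gives

$$KN\gtrsim\min\big\{\sqrt{\bar m}\,\varepsilon^{-2},\ \sigma\varepsilon^{-3}+\sqrt{r+1}\,\varepsilon^{-2}\big\}.$$

If $r\ge D$, take instead $N\asymp\bar m$ and the largest $K$ allowed by condition 3. This gives

$$KN\gtrsim\min\big\{\sqrt{\bar m}\,\varepsilon^{-2},\ r\bar m/D\big\}.$$

If $r<D$, then $r\bar m/D\le\varepsilon^{-2}$, which the first bound already covers. The larger of the two bounds proves the theorem. ∎
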